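# Optimal neural codes for categories: When the two Fisher metrics match, and when they cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient coding explains categorical perception by a matching law: the Fisher information of an optimal code should follow that of the categories. The law comes from optimizing a small-noise formula, which presupposes that the best code is smooth and asymptotically Gaussian. Here we optimize the exact Bayes cost over all codes, and determine when the law is true.

For a budget on the mean of $\operatorname{tr}F_{\rm code}^\alpha$, we prove that there is a sharp transition at $\alpha=1$. For $\alpha\ge1$, every asymptotically optimal code obeys the law. For every $\alpha<1$, including the widely used square-root budget, the law fails even at infinite resolution. When $1/2\le\alpha<1$, the discriminability of every optimal code fluctuates within the categories, on the scale of the discrimination threshold. In this range we find the true cost up to universal constants. With $k$ comparable discriminant directions, it is smaller than predicted by a factor of order $k^{1/\alpha-1}$, and this gain is achieved by Poisson neurons tuned to random prototypes. For $\alpha<1/2$ the optimal cost is zero.

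Finally, we prove that the exact minimizers of the Information Bottleneck obey the matching law, with no assumption on their noise or on the rank of either Fisher matrix.

## 1 Introduction

Listeners tell two speech sounds apart more easily when the sounds straddle a phoneme boundary than when they belong to one phoneme [1]. This effect, categorical perception, has a counterpart in artificial networks trained to classify, whose hidden layers stretch the input space around the decision boundaries [2,3].

Bonnasse-Gahot and Nadal [4,5] account for it by efficient coding. They express the category information lost by a weakly noisy code through two Fisher matrices, a neural one and a categorical one. Minimizing this expression under a resource constraint, they find that the first should be a power of the second, or proportional to it in the case of the Information Bottleneck (IB) [6]. We call these predictions the *matching law*. Ref. [5] notes that the underlying formula needs restrictive hypotheses, and leaves its domain of validity open.

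The same two steps, a small-noise expansion followed by an optimization, underlie much of the theory of sensory coding [7–11], often with a constraint on the square root of the Fisher information. The order of the steps matters. The expansion describes a fixed smooth code as its noise vanishes, whereas the best code may develop structure on the scale of the noise.

Fisher information is known to be too optimistic for short decoding times or narrow tuning curves [12,13]. For a cost linear in the Fisher information, Gaussian codes are known to be optimal in Gaussian estimation problems [14,15]. For a constraint on mutual information, high-resolution theory gives the optimal value for sources with a density [16,17], but it does not control the derivatives of the optimal channel. To our knowledge, the geometry of the unrestricted optimizers has not been determined for the problems of Ref. [5].

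We proceed as follows. In Sec. 2 we state the exact optimization problem. In Sec. 3 we obtain its asymptotic value for every power-law budget, and construct codes that beat the matching law whenever the budget is strictly concave. In Sec. 4 we characterize the geometry of all optimal codes, for power-law budgets and for the IB. Sec. 5 discusses the consequences. The appendices contain the reduction to a local problem, the lower bounds, and the analysis of the IB.

## 2 Category coding under a budget

### 2.1 General framework

The feature vector $X\in\mathbb R^K$ has a continuous density $P$. The category $Y\in\{1,\dots,M\}$ has posterior probabilities $\pi_y(x)=P(y|x)$, assumed positive and continuously differentiable. The categorical Fisher information is

$$F_{\rm cat}(x)=\sum_y \frac{\nabla\pi_y\,\nabla\pi_y^{\mathsf T}}{\pi_y}.$$

We assume that it is not almost surely zero. When a budget exponent $\alpha>0$ is involved, we also assume $E\operatorname{tr}F_{\rm cat}^\alpha<\infty$. Gaussian categories satisfy these hypotheses.

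A *code* is a family of densities $P(r|x)$ on a standard Borel space such that $\psi_x=\sqrt{P(\cdot|x)}$ is a locally Lipschitz function of $x$ with values in $L^2$. Architecture, noise distribution and noise correlations are arbitrary. For almost every $x$, the score $S=2\nabla\psi/\psi$ satisfies $E_xS=0$, where $E_x$ is the mean over responses. The neural Fisher information is

$$F_{\rm code}=E_x[SS^{\mathsf T}],\qquad [F_{\rm code}]_{ij}=4(\partial_i\psi,\partial_j\psi)_{L^2}.$$

We often write $F$ for $F_{\rm code}$. The Bayes cost of the code is

$$\overline C=I[Y,X]-I[Y,R]=\min_g E\,D_{\rm KL}\big(\pi(X)\,\|\,g(R)\big),$$

and we study

$$C^*(B)=\inf\{\overline C:\ E\operatorname{tr}F_{\rm code}^\alpha\le B\}.$$

For $K=1$ this is the power-law constraint of Ref. [5], Appendix E. The trace is its rotation-invariant extension that is additive over independently coded features.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator and $L^2$ norms. On positive semidefinite matrices, $\operatorname{tr}F^\alpha$ is increasing. It is subadditive for $\alpha\le1$ and strictly convex for $\alpha>1$ [18].

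### 2.2 The matching law

The small-noise formula of Ref. [5] reads $\overline C\simeq\frac12E\operatorname{tr}(F_{\rm cat}F_{\rm code}^{-1})$. Put

$$\theta=\frac{\alpha}{1+\alpha},\qquad Q^0_\alpha(A)=(\operatorname{tr}A^\theta)^{1/\theta}.$$

Minimizing the formula under the budget gives, for every $\alpha>0$, the prediction

$$F_{\rm code}\propto F_{\rm cat}^{1/(1+\alpha)},\qquad 2B^{1/\alpha}C^*(B)\simeq\big(E\,Q_\alpha^0(F_{\rm cat})^\theta\big)^{1/\theta}.\tag{1}$$

### 2.3 A local problem

On the scale of the noise, the density $P$ is flat and the cost is quadratic. Given a matrix $A\succeq0$, consider a code for $z\in\mathbb R^K$ with an estimator $W=w(R)$, and let

$$D(z)=E_z\big[(W-z)^{\mathsf T}A\,(W-z)\big].$$

Let $\langle\cdot\rangle$ denote the upper limit of averages over large centered balls. Define

$$Q_\alpha(A)=\inf\ \langle D\rangle\,\langle\operatorname{tr}F^\alpha\rangle^{1/\alpha},$$

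the infimum being over codes for which both averages are finite. Additive Gaussian noise with $F=A^{1/(1+\alpha)}$ gives $Q_\alpha\le Q^0_\alpha$.

A dilation turns $(D,F)$ into $(tD,F/t)$, and

$$\inf_{t>0}\Big(td+\frac{t^{-\alpha}b}{\alpha}\Big)=\frac{(d\,b^{1/\alpha})^\theta}{\theta}.\tag{2}$$

Hence $e(A)=Q_\alpha(A)^\theta/\theta$ is the infimum of $\langle D\rangle+\langle\operatorname{tr}F^\alpha\rangle/\alpha$. Its predicted value is $e^0(A)=\operatorname{tr}A^\theta/\theta$.

Let $\langle\cdot\rangle_L$ be the average over $[0,L]^K$. For codes on that cube, set

$$\ell=D+\frac1\alpha\operatorname{tr}F^\alpha,\qquad e_L(A)=\inf\,\langle\ell\rangle_L.$$

We show in Appendix A.1 that $e_L\to e$ as $L\to\infty$.

## 3 The optimal cost

### 3.1 Main result

**Theorem 1.**

*(a) For $\alpha\ge1/2$,*

$$\lim_{B\to\infty}2B^{1/\alpha}C^*(B)=\big(E\,Q_\alpha(F_{\rm cat})^\theta\big)^{1/\theta}.$$

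*(b) For $\alpha\ge1$, $Q_\alpha=Q^0_\alpha$.*

*(c) For $1/2\le\alpha<1$, the one-dimensional constant $\kappa_\alpha=Q_\alpha(1)$ is strictly less than $1$. One has $Q_\alpha(A)\le\kappa_\alpha Q^0_\alpha(A)$, with equality if $A$ has rank one. In every dimension,*

$$\frac4{27}\big(\operatorname{tr}\sqrt A\big)^2\le Q_\alpha(A)\le17\big(\operatorname{tr}\sqrt A\big)^2.\tag{3}$$

*For $\alpha=1/2$, one has $\kappa_\alpha\le\pi^2/12$, and $17$ can be replaced by $8$.*

*(d) For $\alpha<1/2$, $C^*(B)=0$ for every $B>0$.*

Thus, whatever the data, the cost predicted in Eq. (1) is correct if and only if $\alpha\ge1$. Below this threshold it also has the wrong dependence on dimension. If $A$ has $k$ equal nonzero eigenvalues, Eq. (3) gives

$$\frac4{27}\,k^{1-1/\alpha}\le\frac{Q_\alpha(A)}{Q^0_\alpha(A)}\le17\,k^{1-1/\alpha}.$$

Under the square-root budget, the predicted cost is then at least $k/8$ times the optimal one.

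Part (a) is proved in Appendix A. Part (b) and the lower bound in Eq. (3) are proved in Appendix B. The remaining statements follow from three constructions.

### 3.2 Instability of the Gaussian code

Take $K=1$ and $A=1$. Let $\gamma$ be the standard normal density, and consider

$$P(w|z)=\frac{(1+\cos\omega w)\,\gamma(w-z)}{1+\epsilon\cos\omega z},\qquad\epsilon=e^{-\omega^2/2}.$$

This is an exponential family in $z$. With $u(z)=\ln(1+\epsilon\cos\omega z)$, it satisfies

$$E_zW=z+u',\qquad F=\operatorname{Var}_zW=1+u'',\qquad D=1+u''+u'^2.$$

We have $\langle u''\rangle=0$. As $\omega\to\infty$, $u''$ tends uniformly to zero, $\langle u'^2\rangle\sim\epsilon^2\omega^2/2$ and $\langle u''^2\rangle\sim\epsilon^2\omega^4/2$. Therefore

$$\langle D\rangle\langle F^\alpha\rangle^{1/\alpha}=1+\epsilon^2\Big[\frac{\omega^2}2-\frac{(1-\alpha)\,\omega^4}4+o(\omega^4)\Big].$$

For every $\alpha<1$, this is less than $1$ at large $\omega$, so $\kappa_\alpha<1$. The mechanism is simple. Attracting the responses toward preferred values costs the square of a bias $u'$, while a concave budget saves the square of its derivative.

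The function $Q_\alpha$ is rotation invariant, so we may take $A=\operatorname{diag}(a_i)$. Coding the coordinates independently gives $e_L(A)\le\sum_ie_L(a_i)$, hence $Q_\alpha\le\kappa_\alpha Q_\alpha^0$. If only $a_1$ is nonzero, restrict any code to lines parallel to the first axis and use $\operatorname{tr}F^\alpha\ge F_{11}^\alpha$. This gives the reverse inequality.

### 3.3 Staircase codes

Let the response be the nearest integer to $z$, except on intervals of width $\eta$ around the half-integers. There, give the two neighboring integers probabilities $\cos^2\varphi$ and $\sin^2\varphi$, with $\varphi$ increasing linearly from $0$ to $\pi/2$. On these ramps $\sqrt F=\pi/\eta$, so

$$\langle F^\alpha\rangle=\pi^{2\alpha}\eta^{1-2\alpha},\qquad\lim_{\eta\to0}\langle D\rangle=\frac1{12}.$$

This proves $\kappa_{1/2}\le\pi^2/12$.

For part (d), quantize each coordinate of $X$ with finitely many thresholds, finely enough that the cost is as small as desired. Place the thresholds at points where the marginal distribution functions have finite derivatives, and replace each step by a ramp. The budget is $O(\eta^{1-2\alpha})$. It vanishes with $\eta$ if $\alpha<1/2$, while the cost tends to that of the quantizer.

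### 3.4 Many discriminant directions: Prototype codes

We now build a code that, at a typical stimulus, hesitates among only a few responses. The sampling rule is the Poisson private representation of Liu, Chen, Özgür and Li [19], which builds on Ref. [20], with the whole Poisson process held fixed. The saving in high dimension is analogous to that of foams with small surface area [21].

We may work on the range of $A$. Let $\gamma$ be the centered Gaussian density with covariance $A^{-1/2}$, and let $(w_j,t_j)$ be a Poisson process of unit intensity on $\mathbb R^K\times(0,\infty)$. For $n>1/\alpha$, define

$$p_j=P(j|z)\propto\big(\gamma(w_j-z)/t_j\big)^n,\qquad w(j)=w_j.$$

For any positive integrable function $h$, the points $t_j/h(w_j)$ form a homogeneous Poisson process, so $\sum_j(h(w_j)/t_j)^n<\infty$ almost surely. Taking $h(w)=(1+|w|^2)\sup_{|z|\le\rho}\gamma(w-z)$ shows that almost every realization defines a locally Lipschitz code.

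Fix $z$, and order the points by increasing $s_j=t_j/\gamma(w_j-z)$. By the mapping theorem, the $s_j$ form a Poisson process of unit rate. The vectors $V_j=A^{1/2}(w_j-z)$ are independent of this process and of each other. They are centered Gaussians with $\mathbb E|V_j|^2=a$, where $a=\operatorname{tr}\sqrt A$ and $\mathbb E$ is the mean over the process. Since $p_j\propto s_j^{-n}$, we have $\mathbb ED(z)=a$.

The Fisher matrix is $n^2$ times the covariance of the $V_j$ under the weights $p_j$. Hence

$$F\preceq n^2\sum_{j\ge2}(s_1/s_j)^n\,(V_j-V_1)(V_j-V_1)^{\mathsf T}.$$

Subadditivity and Jensen's inequality give

$$\mathbb E\operatorname{tr}F^\alpha\le(2n^2a)^\alpha\ \mathbb E\int_{s_1}^\infty(s_1/s)^{n\alpha}\,ds=\frac{(2n^2a)^\alpha}{n\alpha-1}.$$

For every dilation of this random code, $\mathbb E\langle\ell\rangle_L$ is an upper bound on $e_L$. Equation (2) then yields

$$Q_\alpha(A)\le2n^2(n\alpha-1)^{-1/\alpha}a^2.$$

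For $\alpha=1/2$, letting $n\to\infty$ gives $8a^2$. Otherwise take $n=2/v$ with $v=2\alpha-1$. The constant is then $8v^{-v/\alpha}\le8e^{2/e}<17$, which proves the upper bound in Eq. (3).

### 3.5 Poisson neurons

The gain in high dimension persists in the standard model of neural noise.

**Corollary.** *For $1/2\le\alpha<1$ and large $B$, there is a finite population of conditionally independent Poisson neurons with budget at most $B$ and cost at most $15\,C^*(B)$.*

To see this, choose nearly optimal codes $P_l(r|x)$ with budgets $B_l=2^{-l-1}3^{-\alpha}B$, for $l=0,\dots,l_0$. Their response sets can be taken finite: merging responses decreases $F$, and $I[Y,R]$ is a supremum over finite partitions.

Assign to each pair $(l,r)$ a neuron with mean count $3P_l(r|x)$. The population has Fisher matrix $3\sum_lF_l$, so its budget is at most $B$. Each level is silent with probability $e^{-3}$, independently of $x$. Decode a randomly chosen spike of the first active level. This gives

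$$\overline C\le\sum_l e^{-3l}\,\overline C_l+e^{-3l_0}\ln M.$$

The last term is negligible for large $l_0$. By Theorem 1(a), $b^{1/\alpha}C^*(b)$ is bounded on $(0,\infty)$ and has a positive limit at infinity. Dominated convergence bounds the limiting ratio to $C^*(B)$ by $3\cdot2^{1/\alpha}/(1-4e^{-3})<15$.

## 4 The geometry of optimal codes

### 4.1 Power-law budgets

Let $\alpha\ge1/2$. Call a family of codes *asymptotically optimal* if the budgets are at most $B$ and $\overline C/C^*(B)\to1$ as $B\to\infty$. Define a precision scale $N$ and a normalized Fisher matrix by

$$B=N^\alpha\,E\,Q_\alpha(F_{\rm cat})^\theta,\qquad F_N=F_{\rm code}/N.$$

The discrimination threshold is of order $N^{-1/2}$. We measure discriminability at this scale by

$$H_N(x,v)=\|\psi_{x+v/\sqrt N}-\psi_x\|^2.$$

For additive Gaussian noise this equals $2-2e^{-d'^2/8}$, where $d'$ is the usual psychophysical index. We measure the variation of a function $f$ at the same scale, in a box $O$, by

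$$\operatorname{osc}_N f=\int_O\int_{|h|\le1}\big|f(x+h/\sqrt N)-f(x)\big|\,dh\,dx.$$

**Theorem 2.** *Every asymptotically optimal family has the following properties.*

*(a) For every box $O$, $\ \int_O\operatorname{tr}F_N^\alpha\,P\,dx\to\int_OQ_\alpha(F_{\rm cat})^\theta\,P\,dx$.*

*(b) If $\alpha\ge1$, then $F_N\to F_{\rm cat}^{1/(1+\alpha)}$ in probability.*

*(c) If $\alpha<1$, let $O$ be any closed box on which $P>0$ and $F_{\rm cat}\ne0$. There is $c>0$, independent of the family, such that*

$$\liminf\ \operatorname{osc}_N\sqrt{F_N}\ge c,\qquad\liminf\int_{|v|\le1}\operatorname{osc}_NH_N(\cdot,v)\,dv\ge c.$$

*In particular, no subsequence of $\sqrt{F_N}$ converges in $L^1(O)$.*

*(d) If $\alpha<1$, then $\ \liminf E\|F_{\rm code}\|^\alpha/B\ge115^{-\alpha/(1-\alpha)}$, whatever $K$ and $M$.*

The proofs are in Appendices A and B. Part (b) is the matching law. It includes the case of singular $F_{\rm cat}$, which always occurs when $K\ge M$, and where the predicted optimum violates the invertibility hypothesis of Ref. [5].

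Part (c) excludes any limiting local metric for $\alpha<1$. Discriminability varies by a fixed amount over one threshold, even deep inside a category. Part (d) says that the leading eigenvalue takes a fixed share of the budget, whereas matching $k$ equal eigenvalues would give it a share $1/k$.

Part (a) describes what survives. For two categories, $F_{\rm cat}$ has a single nonzero eigenvalue $f_{\rm cat}$, and the local average of $\operatorname{tr}F_{\rm code}^\alpha$ is proportional to $f_{\rm cat}^{\alpha/(1+\alpha)}$. The matching law then gives the envelope of the fluctuations.

### 4.2 The Information Bottleneck

In Ref. [5] the IB appears as the limit $\alpha\to0$, once $I[X,R]$ has been replaced by the mean of $\frac12\ln\det F_{\rm code}$. By Theorem 1(d), the exact power-law problems are degenerate in that limit. The prediction made for the IB is nevertheless correct.

**Theorem 3.** *For each $\beta>0$, the functional $I[X,R]-\beta I[Y,R]$ has minimizers among all channels, and each minimizer has a version that is a code. For any choice of minimizers, as $\beta\to\infty$,*

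$$F_{\rm code}/\beta\ \longrightarrow\ F_{\rm cat}\quad\text{in probability.}$$

*Moreover, the law of $S/\sqrt\beta$ given $x$ converges, in probability, to the centered Gaussian law with covariance $F_{\rm cat}(x)$.*

The proof is in Appendix C. Asymptotic Gaussianity, which the small-noise calculation takes as a hypothesis, is here a consequence of optimality.

## 5 Discussion

The matching law is a theorem for the Information Bottleneck and for convex power-law budgets. It is false for strictly concave ones. This failure differs from the familiar one at short times [12,13]: it persists at infinite resolution, and the true error is *smaller* than the Fisher prediction. There is no conflict with the Cramér–Rao bound, since the bias of the decoder varies on the scale of the noise.

The result also bears on sensory coding without categories. The local problem of Sec. 2.3 is the estimation of a uniformly distributed stimulus under squared error. With the square-root constraint, the smooth code is not its solution.

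For concave budgets, a few-threshold-wide region already contains peaks and troughs of discriminability that no label calls for. This suggests a test with finely spaced morphs, analyzed separately for each subject or network. Averaging over individuals would tend to hide these fluctuations.

Several questions remain. We have not computed $\kappa_\alpha$, or shown that the optimal pattern is periodic. In fixed dimension, the gain that we exhibit is exponentially small as $\alpha\to1$. Our results concern the optimum over noise distributions, and Poisson noise up to a constant factor. They do not settle the concave case when the noise is required to be additive and Gaussian, nor whether gradient descent on a finite sample reaches these optima.

## Appendices

## A From the local problem to the Bayes cost

The argument follows the pattern of Zador's theorem for quantizers [22].

### A.1 Gluing codes

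Let $\chi_j\ge0$ be a locally finite family of Lipschitz functions with $\sum_j\chi_j^2=1$, and take a code on the support of each. Choose $j$ with probability $\chi_j(x)^2$, and output $j$ together with the response of code $j$. The resulting Fisher matrix is

$$F=\sum_j\chi_j^2F_j+4\sum_j\nabla\chi_j\nabla\chi_j^{\mathsf T}.$$

By subadditivity for $\alpha\le1$, and convexity for $\alpha\ge1$, we have for every $\epsilon>0$

$$\operatorname{tr}F^\alpha\le(1+\epsilon)\sum_{j:\chi_j>0}\operatorname{tr}F_j^\alpha+C_\epsilon\Big(\sum_j|\nabla\chi_j|^2\Big)^\alpha.\tag{A1}$$

Tiling a large ball by cubes gives $e_L\le e$. Conversely, glue the translates by $(L-1)\mathbb Z^K$ of a code on $[0,L]^K$. The gradients $\nabla\chi_j$ can be taken bounded and confined to the overlaps, which occupy a fraction $O(1/L)$ of space. Hence

$$e\le(1+\epsilon)(1-1/L)^{-K}e_L+C_\epsilon/L.\tag{A2}$$

Since $e\le e^0$, it follows that $e_L\to e$ uniformly on bounded sets of matrices.

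Replacing $W$ by a nearest point of the cube, for the seminorm defined by $A$, does not increase $D$ on the cube. Thus $|e_L(A)-e_L(A')|\le KL^2\|A-A'\|$, and $e$ is continuous.

### A.2 Decomposition into cells

For a code with a decoder $g$, and any $N>0$, define

$$\ell_N=d_N+\frac{b_N}\alpha,\qquad d_N(x)=2N\,E_xD_{\rm KL}(\pi(x)\|g(R)),\qquad b_N=\operatorname{tr}(F/N)^\alpha.$$

Fix $L$. Within a compact set, consider cells $x=x_j+z/\sqrt N$ with $z\in[0,L]^K$. In the coordinate $z$ the Fisher matrix is $F/N$. Put $A_j=F_{\rm cat}(x_j)$ and

$$J_{yi}=\frac{\partial_i\pi_y(x_j)}{\sqrt{\pi_y(x_j)}},\qquad\zeta_y=\sqrt N\,\frac{g_y-\pi_y(x_j)}{\sqrt{\pi_y(x_j)}},$$

so that $J^{\mathsf T}J=A_j$. Taylor expansion gives, uniformly for bounded $\zeta$,

$$2N\,D_{\rm KL}(\pi(x)\|g)=|\zeta-Jz|^2+o(1).\tag{A3}$$

By Pinsker's inequality, the left side exceeds $KL^2\|A_j\|$ as soon as $|\zeta|$ exceeds a suitable constant.

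*Lower bound.* Choose $w$ in the cube so that $Jw$ is closest to $\zeta$. Then $|Jw-Jz|\le|\zeta-Jz|$ for all $z$ in the cube. Any code and decoder thus induce in cell $j$ a local code whose density $\ell^{(j)}$ satisfies $\ell^{(j)}\le\ell_N+o(1)$, uniformly. Now use $\langle\ell^{(j)}\rangle_L\ge e_L(A_j)$, sum over cells, and let $N$, then $L$, then the compact set grow. For every open set $O$ and every family of codes, we obtain

$$\liminf_N\int_O\ell_NP\ge\int_Oe(F_{\rm cat})P.\tag{A4}$$

*Upper bound.* Cover the ball $|x|\le\rho+1$ by overlapping cells as in Sec. A.1. In each, take a nearly optimal code for $A_j$ with $W$ in the cube, and decode with $g=\pi(x_j+W/\sqrt N)$. Glue these codes. By Eqs. (A1) and (A3), their contribution to $E\ell_N$ is asymptotically at most the mean of the right side of Eq. (A2).

For $|x|>\rho$, use as response the counts $n_y$ of $n=\lceil N\rceil$ independent labels drawn from $\pi(x)$, and take $g_y=(n_y+1)/(n+M)$. Here $F=nF_{\rm cat}$. Since $E_x[1/(n_y+1)]\le1/((n+1)\pi_y)$,

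$$E_xD_{\rm KL}(\pi\|g)\le E_x\sum_y\frac{\pi_y^2}{g_y}-1\le\frac{M-1}{n+1}.$$

The contribution of this part is at most a constant times $\int_{|x|>\rho}(M+\operatorname{tr}F_{\rm cat}^\alpha)P$, which vanishes as $\rho\to\infty$. Gluing the two parts with cutoffs independent of $N$ adds a gradient term $O(N^{-\alpha})$. We conclude that

$$\inf E\ell_N\to\bar q/\theta,\qquad\text{where }\bar q=E\,Q_\alpha(F_{\rm cat})^\theta.\tag{A5}$$

For $\alpha\ge1/2$ we have $\bar q>0$, by the local lower bounds of Secs. B.2 and B.3, which rely only on Sec. A.1.

### A.3 Proof of Theorems 1(a) and 2(a)

Take a family with $E\ell_N\to\bar q/\theta$, and let $O$ be a box or the whole space. Applying Eq. (A4) to the interior and the exterior of $O$ shows that $\int_O\ell_NP\to\int_OeP$.

Let $(d,b)$ be a limit point of $(\int_Od_NP,\int_Ob_NP)$. Apply Eq. (A4) to the same codes with $tN$ in place of $N$. This shows that $td+t^{-\alpha}b/\alpha$ is minimal at $t=1$. Hence

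$$d=b=\theta\int_Oe(F_{\rm cat})P.\tag{A6}$$

Such a family therefore has budget $\sim N^\alpha\bar q$ and cost $\sim\bar q/2N$. Choosing $N$ smaller than $(B/\bar q)^{1/\alpha}$ by a factor arbitrarily close to $1$ gives the upper bound in Theorem 1(a). Conversely, by Eq. (A5), any code with budget at most $N^\alpha\bar q$ has $2N\overline C\ge\bar q-o(1)$. This proves Theorem 1(a).

It follows that every asymptotically optimal family, with its best decoder, has $E\ell_N\to\bar q/\theta$. Equation (A6) then gives Theorem 2(a).

### A.4 Most cells are nearly optimal

Take an asymptotically optimal family and a closed box $O$ on which $P>0$. Consider the cells of a grid that lie in $O$. The numbers $\langle\ell^{(j)}\rangle_L-e_L(A_j)$ are nonnegative. Their mean over $j$ is at most $C\int_O(e-e_L)P+o(1)$. Therefore

$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \operatorname{mean}_j\big|\langle\ell^{(j)}\rangle_L-e(A_j)\big|=0.\tag{A7}$$

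Call a sequence of local codes *minimizing* if $L\to\infty$, the matrices $A$ stay in a given compact set, and $\langle\ell\rangle_L-e(A)\to0$. Here the compact set is $F_{\rm cat}(O)$. Arguing by contradiction, Eq. (A7) has two consequences for a nonnegative quantity attached to local codes.

- If the quantity tends to zero along every minimizing sequence, it is arbitrarily small outside a vanishing fraction of the cells.
- If it tends to zero along no minimizing sequence, it exceeds a fixed positive constant outside a vanishing fraction of the cells.

By Eq. (A7) again, the exceptional cells carry a vanishing share of the budget. It is therefore enough to prove Theorem 2(b)–(d) for minimizing sequences.

## B Lower bounds and local geometry

In this appendix $\langle\cdot\rangle$ means $\langle\cdot\rangle_L$, and $o(1)$ refers to a minimizing sequence. In particular, $\langle D\rangle$ and $\langle\operatorname{tr}F^\alpha\rangle$ are bounded. We fix a smooth probability density $\phi$ supported in the unit ball, and let $\phi_\eta$ be its rescaling to radius $\eta$. When shifts or convolutions require it, we discard a boundary layer of fixed width. This increases the average of a nonnegative function by at most a factor $1+O(1/L)$.

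### B.1 An integration by parts

We use a truncated form of the van Trees argument [14]. Put

$$V=A^{1/2}(W-z),\qquad\tau=\frac V{\sqrt{1+|V|^2/s^2}}.$$

Then $D=E_z|V|^2$ and $|\tau|\le\min(s,|V|)$. The Jacobian $\tau'=\partial\tau/\partial V$ satisfies $(1+|V|^2/s^2)^{-3/2}I\preceq\tau'\preceq I$.

Let $T(z)$ be a smooth matrix field such that $A^{1/2}T$ is symmetric and positive semidefinite, and put $t=\operatorname{tr}(A^{1/2}T)$. We have

$$\operatorname{div}E_z[T\tau]=E_z[S\cdot T\tau]-E_z\operatorname{tr}(A^{1/2}T\tau')+O(s|\nabla T|).$$

The divergence theorem gives

$$\big\langle E_z[S\cdot T\tau]\big\rangle\ge\big\langle t\,E_z(1+|V|^2/s^2)^{-3/2}\big\rangle-Cs\Big(\frac{\sup|T|}L+\langle|\nabla T|\rangle\Big).\tag{B1}$$

If $T$ is bounded, the first term on the right is at least $\langle t\rangle-O(s^{-2})$.

### B.2 Convex budgets

Let $\alpha\ge1$ and $G=A^{1/(1+\alpha)}$. Take $T=G^{(\alpha-1)/2}$, with $T=I$ when $\alpha=1$. Then $t=\operatorname{tr}G^\alpha=\operatorname{tr}A^\theta$. By convexity,

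$$\Delta=\frac1\alpha\big(\operatorname{tr}F^\alpha-\operatorname{tr}G^\alpha\big)-\operatorname{tr}\big(T^2(F-G)\big)\ge0.$$

Using $D\ge E_z|\tau|^2$ and $\operatorname{tr}(T^2F)=E_z|TS|^2$, we get

$$\ell\ge\Delta+\Big(\frac1\alpha-1\Big)t+E_z|TS-\tau|^2+2E_z[S\cdot T\tau].$$

For each fixed $s$, Eq. (B1) yields

$$\langle\ell\rangle\ge e^0(A)+\langle\Delta\rangle+\langle E_z|TS-\tau|^2\rangle-Cs^{-2}-o(1).$$

Letting $s\to\infty$ gives $e\ge e^0$, which proves Theorem 1(b). It then follows that

$$\langle\Delta\rangle\to0,\qquad\langle E_z|TS-\tau|^2\rangle\le Cs^{-2}+o(1).\tag{B2}$$

For $\alpha>1$, strict convexity bounds $\Delta$ away from zero when $G$ is bounded and $|F-G|\ge\epsilon$. The fraction of the cube where $|F-G|\ge\epsilon$ therefore tends to zero.

For $\alpha=1$, put $m=E_z\tau=E_z[\tau-S]$, so that $\nabla m=E_z[\tau S^{\mathsf T}]-E_z[\tau']G$. By Eq. (B2), the three quantities

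$$m,\qquad\nabla m-(F-G),\qquad F-E_z[\tau\tau^{\mathsf T}]$$

have mean norm at most $C/s+o(1)$. Since $s$ is arbitrary, the first two bounds give $\langle|(F-G)*\phi_\eta|\rangle\to0$ for each fixed $\eta$. The gradient of $E_z[\tau\tau^{\mathsf T}]$ is bounded by $C_s(1+\sqrt{\operatorname{tr}F})$, so the third gives

$$\langle|F-F*\phi_\eta|\rangle\le C/s+C_s\eta+o(1).$$

Let $\eta\to0$ and then $s\to\infty$. We obtain $\langle|F-G|\rangle\to0$. This proves Theorem 2(b).

### B.3 Concave budgets: A dimension-free bound

Let $1/2\le\alpha<1$, and take $T=I$ in Eq. (B1). Jensen's inequality gives

$$s\,\big\langle\sqrt{\operatorname{tr}F}\big\rangle\ge\big(1+\langle D\rangle/s^2\big)^{-3/2}\operatorname{tr}\sqrt A-Cs/L.$$

With $s^2=2\langle D\rangle$, this becomes

$$\langle D\rangle\,\big\langle\sqrt{\operatorname{tr}F}\big\rangle^2\ge\frac4{27}\big(\operatorname{tr}\sqrt A\big)^2-o(1).$$

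Put $b=\langle\operatorname{tr}F^\alpha\rangle$ and $b_1=\langle\|F\|^\alpha\rangle$. Since $\operatorname{tr}F\le\|F\|^{1-\alpha}\operatorname{tr}F^\alpha$ and $1-\alpha\le\alpha$, the Cauchy–Schwarz and Jensen inequalities give

$$\big\langle\sqrt{\operatorname{tr}F}\big\rangle^2\le b_1^{(1-\alpha)/\alpha}\,b.$$

By Eq. (2), $\langle D\rangle b^{1/\alpha}\le Q_\alpha(A)+o(1)$. Combining these bounds,

$$(b_1/b)^{(1-\alpha)/\alpha}\,Q_\alpha(A)\ge\frac4{27}\big(\operatorname{tr}\sqrt A\big)^2-o(1).$$

Since $b_1\le b$, this proves the lower bound in Eq. (3). Inserting the upper bound in Eq. (3) gives

$$b_1\ge115^{-\alpha/(1-\alpha)}\,b-o(1).$$

This last inequality also holds if $A\to0$, because then $b\to0$. Summing over cells and over boxes that exhaust $\{P>0\}$, and using Theorem 2(a), proves Theorem 2(d).

### B.4 Concave budgets: Optimal codes cannot vary slowly

Write $\operatorname{osc}f=\big\langle\int_{|h|\le1}|f(z+h)-f(z)|\,dh\big\rangle$ and $H(z,v)=\|\psi_{z+v}-\psi_z\|^2$. We show that either of the conditions

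$$\text{(i)}\ \ \operatorname{osc}\sqrt F\to0,\qquad\text{(ii)}\ \int_{|v|\le1}\operatorname{osc}H(\cdot,v)\,dv\to0$$

implies $\langle\ell\rangle\ge e^0(A)-o(1)$. Since $e\le\kappa_\alpha^\theta e^0$, neither can hold along a minimizing sequence with $A$ bounded away from zero. By Sec. A.4, this proves Theorem 2(c).

*Case (i).* Put $\Sigma=\sqrt F*\phi$. Then

$$\big\langle|\Sigma-\sqrt F|+|\nabla\Sigma|\big\rangle\le C\operatorname{osc}\sqrt F\to0.$$

Fix $\epsilon\in(0,1)$ and take $T=(\Sigma+\epsilon I)^{-2}A^{1/2}$. This field is bounded, $\langle|\nabla T|\rangle\to0$, and $|\Sigma T|^2\le t$. By the Cauchy–Schwarz inequality,

$$E_z[S\cdot T\tau]\le|\sqrt F\,T|\sqrt{E_z|\tau|^2}\le\frac{t+E_z|\tau|^2}2+C_\epsilon s\,|\sqrt F-\Sigma|.$$

Equation (B1) now gives

$$\langle D\rangle\ge\langle E_z|\tau|^2\rangle\ge\big\langle\operatorname{tr}\big(A(\Sigma+\epsilon I)^{-2}\big)\big\rangle-C_\epsilon s^{-2}-o(1).\tag{B3}$$

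Since $2\alpha\ge1$, the function $\operatorname{tr}\Sigma^{2\alpha}$ is convex, so

$$\langle\operatorname{tr}F^\alpha\rangle\ge\big\langle\operatorname{tr}(\Sigma+\epsilon I)^{2\alpha}\big\rangle-C\epsilon-o(1).\tag{B4}$$

In an eigenbasis of any matrix $\Gamma\succ0$, with eigenvalues $\gamma_i$,

$$\operatorname{tr}(A\Gamma^{-1})+\frac1\alpha\operatorname{tr}\Gamma^\alpha=\sum_i\Big(\frac{A_{ii}}{\gamma_i}+\frac{\gamma_i^\alpha}\alpha\Big)\ge\frac1\theta\sum_iA_{ii}^\theta\ge e^0(A),$$

where the last step uses the concavity of $a\mapsto a^\theta$. Apply this with $\Gamma=(\Sigma+\epsilon I)^2$, and let $s\to\infty$ and then $\epsilon\to0$.

*Case (ii).* Fix $\eta\le1/2$, and put $\tilde\psi=\psi*\phi_\eta$. The functions $\tilde\psi^2$ are densities of mass at most one, with Fisher matrix

$$\tilde F_{ij}=4(\partial_i\tilde\psi,\partial_j\tilde\psi)_{L^2}=-2\iint\partial_i\phi_\eta(u)\,\partial_j\phi_\eta(u')\,H(z-u,u-u')\,du\,du'.$$

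Thus $\operatorname{osc}\tilde F\to0$. The matrix square root is Hölder continuous, so $\operatorname{osc}\sqrt{\tilde F}\to0$ as well.

The quantity $\operatorname{tr}F^\alpha$ is the $2\alpha$-th power of the Schatten $2\alpha$-norm of $2\nabla\psi$, which is convex in $\nabla\psi$. Hence $\langle\operatorname{tr}\tilde F^\alpha\rangle\le\langle\operatorname{tr}F^\alpha\rangle+o(1)$. Also $\langle\|\tilde\psi-\psi\|\rangle\le C\eta$, because $\langle\sqrt{\operatorname{tr}F}\rangle$ is bounded.

Repeat case (i) with $\tilde\psi^2$ in place of $\psi^2$; neither Eq. (B1) nor the Cauchy–Schwarz step needs unit mass. The two remaining expectations are those of the bounded functions $|\tau|^2$ and $(1+|V|^2/s^2)^{-3/2}$. Returning to $\psi^2$ changes them by at most $C_s\|\tilde\psi-\psi\|$. So Eqs. (B3) and (B4) hold with $\Sigma=\sqrt{\tilde F}*\phi$, up to an additional error $C_{\epsilon,s}\eta$. Let $\eta\to0$ first, and conclude as before.

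## C Exact minimizers of the Information Bottleneck

### C.1 Optimality conditions

Up to a constant, the objective is $I[X,R]+\beta\overline C$. We recall the classical optimality conditions [6,23]. Put $d(x,g)=D_{\rm KL}(\pi(x)\|g)$. For a probability measure $\nu$ on the closed simplex, let $Z_\nu(x)=\int e^{-\beta d(x,g)}\nu(dg)$.

Given a channel, let $g=E[\pi(X)|R]$ and let $\nu$ be its law. By the Gibbs variational principle, the objective is at least $-E\ln Z_\nu$, with equality exactly when, for almost every $x$,

$$P(dr|x)=P(dr)\,e^{-\beta d(x,g(r))}/Z_\nu(x).\tag{C1}$$

Conversely, the Gibbs channel built on any $\nu$ has objective at most $-E\ln Z_\nu$. This function of $\nu$ is weakly lower semicontinuous on a compact set. Minimizers therefore exist, and they all have the form (C1) with an optimal $\nu$. This version is continuously differentiable in $L^2$, and depends on $x$ only through $\pi(x)$.

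Write $Z=Z_\nu$. Perturbing $\nu$ toward a point mass at $g'$ gives $E[e^{-\beta d(X,g')}/Z(X)]\le1$. By Bayes' rule this says that, for almost every response,

$$E\big[e^{\beta(d(X,g)-d(X,g'))}\,\big|\,R\big]\le1\quad\text{for every }g'.\tag{C2}$$

### C.2 Exponential moments

Put $\xi=\sqrt\beta\,(\pi(X)-g)$. For a fixed $t\in\mathbb R^M$, take $g'_y\propto g_ye^{t_y/\sqrt\beta}$ in Eq. (C2). This gives

$$E[e^{t\cdot\xi}|R]\le\Big(\sum_yg_y\,e^{(t_y-t\cdot g)/\sqrt\beta}\Big)^\beta=e^{\operatorname{Var}_g(t)/2+o(1)},\tag{C3}$$

uniformly in $g$. All exponential moments of $|\xi|$ are thus bounded as $\beta\to\infty$.

It follows that, for every bounded measurable $f\ge0$,

$$\limsup E[f(X)e^{t\cdot\xi}]\le E\big[f(X)e^{\operatorname{Var}_{\pi(X)}(t)/2}\big].\tag{C4}$$

Indeed, if $f$ is a continuous function of $\pi$, we may replace $\pi$ by $g$ in $f$ and use Eq. (C3), because $g-\pi\to0$ in probability. A general $f$ may be replaced by $E[f|\pi]$, and then approximated in $L^2$ by nonnegative continuous functions of $\pi$.

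Fix a closed box $O$ on which $P>0$, and let $\delta>0$ be a lower bound for all the $\pi_y$ on $O$. Put $\lambda_y=\sqrt\beta\ln(g_y/\pi_y)$. We claim that $E[1_O(X)e^{c|\lambda|}]$ stays bounded for every $c$.

If $g_y\ge\delta/2$, then $|\lambda_y|\le2|\xi_y|/\delta$ on $O$. If $g_y<\delta/2$, let $g'$ have $g'_y=\delta$, with its other entries proportional to those of $g$. For $x\in O$,

$$d(x,g)-d(x,g')\ge\delta\ln\frac\delta{g_y}+(1-\delta)\ln\frac{1-\delta}{1-g_y}\ge c_\delta\ln\frac1{g_y},$$

with $c_\delta>0$. Equation (C2) gives $P(X\in O|R)\le g_y^{c_\delta\beta}$. For large $\beta$ this outweighs the factor $e^{c|\lambda_y|}\le g_y^{-c\sqrt\beta}$, which proves the claim.

### C.3 The normalization is locally constant

Fix $h\in\mathbb R^K$, and put

$$x'=x+h/\sqrt\beta,\qquad\rho_h(x)=Z(x')/Z(x),\qquad\sigma^2=h^{\mathsf T}F_{\rm cat}(x)h.$$

By Eq. (C1), $\rho_h(x)$ is the mean, given $x$, of the exponential of

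$$\beta\big(d(x,g)-d(x',g)\big)=\sqrt\beta\,\big(\pi(x')-\pi(x)\big)\cdot\lambda-\beta D_{\rm KL}\big(\pi(x')\|\pi(x)\big).$$

Uniformly on $O$, the coefficient of $\lambda$ tends to $\partial_h\pi$ and the last term tends to $\sigma^2/2$. Also $\lambda_y+\xi_y/\pi_y\to0$ in probability. The moment bounds of Sec. C.2 then give, in $L^1(O)$,

$$\rho_h=e^{-\sigma^2/2}E_xe^{\partial_h\pi\cdot\lambda}+o(1)=e^{-\sigma^2/2}E_xe^{t(x)\cdot\xi}+o(1),\tag{C5}$$

where $t(x)=-\partial_h\ln\pi(x)$. Note that $\operatorname{Var}_{\pi(x)}(t(x))=\sigma^2$.

Cut $O$ into small boxes on which $t(x)$ is nearly constant. On each, apply Eq. (C4) with $f$ equal to $e^{-\sigma^2/2}/P$ on that box and zero elsewhere. The exponential moments of $\xi$ control the error made by freezing $t$. We obtain

$$\limsup\int_O\rho_h\,dx\le\operatorname{vol}O.$$

Now $1/\rho_h(x)=\rho_{-h}(x')$. Applying the same bound to $-h$, on slightly larger boxes, gives $\limsup\int_O\rho_h^{-1}dx\le\operatorname{vol}O$. Hence

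$$\int_O\big(\rho_h+\rho_h^{-1}-2\big)\,dx\to0,$$

and $\rho_h\to1$ in measure on $O$.

### C.4 Proof of Theorem 3

Let $\Lambda=\sum_y\lambda_y\nabla\pi_y$. By Eq. (C5), for every $h$,

$$E_xe^{h\cdot\Lambda}\to e^{h^{\mathsf T}F_{\rm cat}(x)h/2}\quad\text{in measure on }O.$$

Every sequence $\beta\to\infty$ has a subsequence along which this holds for almost every $x$ and all rational $h$. At such $x$, the law of $\Lambda$ converges, with all its moments, to the centered Gaussian law with covariance $F_{\rm cat}(x)$.

Differentiating Eq. (C1) gives $S=\sqrt\beta\,(\Lambda-E_x\Lambda)$. Thus $S/\sqrt\beta$ has the stated limit, and

$$F_{\rm code}/\beta=\operatorname{Cov}_x\Lambda\to F_{\rm cat}.$$

Countably many boxes $O$ cover $\{P>0\}$, which completes the proof.
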